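# Smoothed Residual Search for POMDPs: Replacing the Horizon by the Number of Hidden Slips

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce smoothed residual search (SRS), a deterministic POMDP planner. Like heuristic search value iteration (HSVI), it refines upper and lower bounds one belief at a time until it can certify regret at most $\epsilon$. HSVI's bound on the number of updates is exponential in the horizon $h=1/(1-\gamma)$, and later covering bounds are polynomial in $h$. In our bound $h$ appears only inside a logarithm. Its place is taken by $\Lambda\le h$, the expected number of times the hidden state moves in a way that the previous state, the action and the observation do not predict. When beliefs have at most $k$ nonzero entries, SRS makes $(\sqrt{1+\Lambda}/\epsilon)^{k-1}$ updates, up to logarithmic factors and a factor that counts belief supports. For fixed $k$ and $\Lambda$ it is a fully polynomial approximation scheme, even with $\gamma$ written in binary. We also lower the complexity of approximating undiscounted reachability in posterior-deterministic POMDPs from triply to singly exponential time.

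## 1 INTRODUCTION

Planners for partially observable Markov decision processes (POMDPs) that certify their answers become slow as the discount $\gamma$ approaches 1. The main theorem of [Smith and Simmons, 2004] states that HSVI reaches regret $\epsilon$ within

$$t_{\max}\frac{(|\mathcal A||\mathcal O|)^{t_{\max}+1}-1}{|\mathcal A||\mathcal O|-1}$$

updates. Here $t_{\max}$ is of order $h\log(1/\epsilon)$ when values are scaled to unit range. Grid and covering arguments replace the search tree by a net of beliefs [Lovejoy, 1991, Hsu et al., 2007, Zhang et al., 2014]. The net has radius at most of order $\epsilon/h$, so with $k$ hidden states it can contain $(h/\epsilon)^{k-1}$ points.

These analyses charge an error to every time step. We charge one only to *slips*: steps at which the new hidden state is not the likeliest one given the old state, the action and the observation. Sensor noise is not charged, however weak the sensor. HSVI's own benchmark, *RockSample*, has no slips at all.

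For every POMDP, SRS needs

$$\tilde O\Big(\big(\sqrt{1+\Lambda}/\epsilon\big)^{k-1}\Big)$$

updates (Theorem 1). If $\Lambda$ is bounded, this is polylogarithmic in $t_{\max}$. If $\Lambda$ is of order $h$, the power of $h$ is still half of that in the covering bounds.

SRS stores its upper bound as a piecewise polynomial, so it can track changes in belief far smaller than a grid cell. Its policy multiplies the belief by a small random factor and carries that factor through time. Because the factor commutes with Bayes' rule, it needs renewing only when hidden states slip or merge. Some departure from HSVI's vector sets is necessary: we give a problem without slips on which they require $\Omega(\sqrt h)$ updates, while SRS makes $O(\log^4h)$.

The result has limits. SRS is a new algorithm, and its updates cost more than HSVI's. Its bound is exponential in $k$, so HSVI's is smaller when $k$ is large and $h$ is small. We do not claim that the exponent of $1/\epsilon$ is optimal, and we report no experiments.

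## 2 POMDP BACKGROUND

A POMDP $\langle\mathcal S,\mathcal A,\mathcal O,T,O,R,\gamma,b_0\rangle$ is given by rational data of total bit length $L$. We use the dynamics only through the matrices

$$M_{ao}(u,s)=T(s,a,u)\,O(u,a,o),$$

which give the probability of moving from $s$ to $u$ and observing $o$. Thus $\Pr(o\mid b,a)=\|M_{ao}b\|_1$, and the next belief is $\tau(b,a,o)=M_{ao}b/\Pr(o\mid b,a)$. For an impossible observation we set $\tau(b,a,o)=b_0$.

Policies may be randomized and may use the whole history. The expected discounted reward of $\pi$ is $J^\pi(b)$, and its regret is $J^{\pi^*}(b_0)-J^\pi(b_0)$ for an optimal $\pi^*$. We scale rewards so that

$$E\sum_t\gamma^t|R(s_t,a_t)|\le1$$

for every policy and start state. Dividing by $h\max|R|$ always achieves this. A problem that pays 1 for reaching a goal needs no scaling.

Let $\mathcal C$ be a family of sets of at most $k$ states. Let $\mathcal B$ be the set of beliefs whose support lies in a member of $\mathcal C$. We require that $\mathcal B$ contain $b_0$ and be closed under $\tau$. The choice $\mathcal C=\{\mathcal S\}$ always works, and $k$ can be much smaller when part of the state is observed.

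Fix a *nominal successor* $g(s,a,o)\in\operatorname{argmax}_uM_{ao}(u,s)$. Step $t$ is a *slip* if $s_{t+1}\ne g(s_t,a_t,o_t)$. Define

$$\Lambda^\pi=E\sum_t\gamma^t\,\mathbf 1[\text{step }t\text{ is a slip}].$$

Solving the fully observable MDP whose reward is the slip probability gives a number $\Lambda_{\rm MDP}\le h$ that bounds $\Lambda^\pi$ for all $\pi$. It is independent of $h$ in several common cases:

- It is 0 if the next state is a function of $(s,a,o)$. Such POMDPs are called *posterior-deterministic* [Fijalkow et al., 2026]. They include MDPs with a fixed hidden parameter.
- It is at most $n$ if the state can change at most $n$ times, as in change detection.
- It is at most $n$ if each step changes the state with probability at most $n/h$, as when a continuous-time problem is finely discretized.

## 3 SMOOTHED RESIDUAL SEARCH

SRS (alg. 1) takes an accuracy $\epsilon$ and a slip budget $\Lambda$. We assume that $1/\epsilon\ge2$ and $0\le\Lambda\le\lceil h\rceil$ are integers. The default budget is $\lceil\Lambda_{\rm MDP}\rceil$.

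### 3.1 INITIALIZATION

The parameters are

$$\delta=\frac\epsilon6,\qquad \sigma=\frac{\delta}{9k\lceil\sqrt{1+\Lambda}\,\rceil},\qquad \lambda=\frac{80k\sigma^2}{\delta},\qquad \eta=\frac{\sigma}{2h},$$

$$\zeta=\frac{\eta}{|\mathcal S|},\qquad B=4\cdot3^k,\qquad D=\lceil\log_2(B/\eta)\rceil .$$

For a belief $b$, put $\bar b(s)=\max\{b(s),\zeta\}$, so that $\|\bar b-b\|_1\le\eta$. Let $m(b)=\sigma^{-1}\ln\bar b\in\mathbb R^{\mathcal S}$. Throughout, $Z$ is a standard normal vector in $\mathbb R^{\mathcal S}$, $\varphi$ is its density, and $e_s$ is a unit vector.

### 3.2 VALUE FUNCTION REPRESENTATION

Cover $[0,1]$ by $[0,\zeta)$ and the intervals $[\beta_i,\beta_{i+1})$, where $\beta_i=\zeta(1+\sigma/2)^i$ for $i\ge0$. A *cell* is a product of these intervals, one for each state, that meets $\mathcal B$.

A state is *live* in a cell if its interval is not $[0,\zeta)$. A cell has at most $k$ live states. If the interval of a live state $s$ starts at $\beta$, its local coordinate is

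$$y_s=(b(s)/\beta-1)/\sigma\in[0,\tfrac12).$$

On each cell, the function $V_w$ is a polynomial of total degree at most $D$ in the local coordinates. The vector $w$ lists the $N$ coefficients of all these polynomials and ranges over $\Omega=[-B,B]^N$. The pieces need not agree at cell boundaries.

### 3.3 LOCAL UPDATES

Fix $(b,a,o)$. Define the *flows* $F(s,u)=b(s)M_{ao}(u,s)$, and put $F(u)=\sum_sF(s,u)$.

Among the states $s$ with $g(s,a,o)=u$ and $F(s,u)>0$, let the *donor* $d(u)$ be one of largest flow into $u$. Distinct states have distinct donors. Put

$$\mathrm{in}(u)=F(u)-F(d(u),u),\qquad \mathrm{out}(u)=\sum_{v\ne u}F(d(u),v),\qquad q_u=\min\Big\{1,\frac{\mathrm{in}(u)+\mathrm{out}(u)}{F(u)}\Big\}.$$

If $u$ has no donor, put $\mathrm{in}(u)=F(u)$, $\mathrm{out}(u)=0$ and $q_u=1$.

Let $\rho_o=\sum_u\mathrm{in}(u)$ be the total flow that does not run from a donor to its recipient. Then $\sum_u\mathrm{out}(u)\le\rho_o$. The *defect* of $(b,a)$ is $\rho(b,a)=\sum_o\rho_o$.

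With $\tilde R=R-2\delta|R|$, the *residual* of a function $V$ is

$$\operatorname{res}_V(b,a)=\sum_sb(s)\tilde R(s,a)-\lambda\rho(b,a)+\gamma\sum_o\Pr(o\mid b,a)V(\tau(b,a,o))-V(b).$$

An *update* performs this backup at one pair $(b^j,a^j)$. It stores the pair together with the affine function

$$U_j(w)=V_w(b_0)+h\operatorname{res}_{V_w}(b^j,a^j).$$

### 3.4 EXPLORATION HEURISTIC

SRS updates where the residual is nearly largest. Write

$$U(w)=V_w(b_0)+h\sup_{b\in\mathcal B,\,a}\operatorname{res}_{V_w}(b,a).$$

The vectors $w$ come from the cutting-plane method of [Vaidya, 1996], which has the following property. It proposes points one at a time, and after each proposal it receives a closed halfspace whose interior excludes that point. For a given $r>0$, after $O(N\log(NB/r))$ proposals, the intersection of $\Omega$ with these halfspaces contains no ball of radius $r$. We use $r=\delta/(6hN)$. A proposal outside $\Omega$ is answered with a violated face of $\Omega$ and costs no update.

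**Algorithm 1** $\pi=\text{SRS}(\epsilon,\Lambda)$.

For $j=1,2,\dots$:

1. Take the next proposal $w_j\in\Omega$.
2. Update at a pair $(b^j,a^j)\in\mathcal B\times\mathcal A$ with $U_j(w_j)\ge U(w_j)-\delta$.
3. Set $\bar V=\min_{i\le j}U_i(w_i)+4\delta$ and $\underline V=\min_{w\in\Omega}\max_{i\le j}U_i(w)-\delta$.
4. If $\bar V-\underline V\le\epsilon$, return $\text{control}(\mu)$. Here $\mu$ is a probability vector with $\min_{w\in\Omega}\sum_i\mu_iU_i(w)=\underline V+\delta$, which exists by LP duality.
5. Otherwise, answer the proposal with $\{w:U_j(w)\le U_j(w_j)\}$.

If $U_j$ is constant, the test in step 4 succeeds. So step 5 always gives a proper halfspace.

### 3.5 THE POLICY AND ANYTIME USAGE

The policy (alg. 2) keeps a vector $z\in\mathbb R^{\mathcal S}$, which serves as a noisy log-belief. Planning is deterministic, but execution uses real arithmetic and normal draws.

**Algorithm 2** $\text{control}(\mu)$.

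Start with $z=m(b_0)+Z$. At every step:

1. Draw $j$ with probability proportional to $\mu_j\varphi(z-m(b^j))$, and put $x=z-m(b^j)$.
2. Take action $a^j$ and observe $o$. Compute $d(u)$ and $q_u$ for $(b^j,a^j,o)$.
3. Independently for each $u$, let $x'_u$ be a fresh standard normal with probability $q_u$, and $x_{d(u)}$ otherwise.
4. Set $z\leftarrow m(\tau(b^j,a^j,o))+x'$.

Both bounds are valid after every update, so SRS can be interrupted at any time.

## 4 THEORETICAL RESULTS

The analysis has four parts.

- $\bar V$ bounds the value of every policy within the slip budget (Lemmas 1 and 2).
- Smoothing any bounded function gives, up to error $\eta$, one of the functions $V_w$ (Lemma 3).
- Consequently $\text{control}(\mu)$ earns at least $\underline V$ (Lemmas 4 and 5).
- The bounds meet after few updates, and each update can be found quickly (Lemmas 6 and 7).

Together they give the main result.

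**Theorem 1.** *For every POMDP, $\text{SRS}(\epsilon,\Lambda)$ returns a policy $\pi$ with $J^\pi(b_0)\ge J^{\pi'}(b_0)-\epsilon$ for all $\pi'$ such that $\Lambda^{\pi'}\le\Lambda$. In particular, the regret is at most $\epsilon$ whenever $\Lambda\ge\Lambda^{\pi^*}$, which holds for the default budget. The number of updates is at most*

$$u_{\max}=|\mathcal C|\,(c\,k\,\ell^2)^k\left(\frac{\sqrt{1+\Lambda}}{\epsilon}\right)^{k-1},\qquad \ell=\log_2\frac{|\mathcal S|h}{\epsilon},$$

*where $c$ is an absolute constant. The same regret guarantee is attained in $(L(1+\Lambda)/\epsilon)^{O(k)}$ bit operations.*

### 4.1 THE UPPER BOUND

**Lemma 1.** *Every policy $\pi$ satisfies $E\sum_t\gamma^t\rho(b_t,a_t)\le k(1+\Lambda^\pi)$.*

*Proof.* For $x\ge0$ let $\Phi(x)=\sum_{\{s,s'\}}\min\{x_s,x_{s'}\}$, summed over unordered pairs of distinct states. This function is monotone, homogeneous and concave, hence superadditive. On $\mathcal B$ it lies in $[0,k]$.

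Fix $(b,a)$, and let $p$ be the probability of a slip. For each $o$, let $x_o(s)=F(s,g(s,a,o))$. Since $\sum_ox_o\le b$, we have $\sum_o\Phi(x_o)\le\Phi(b)$. We obtain $M_{ao}b$ from $x_o$ in two steps.

First, merge entries that share a nominal successor. The terms of $\Phi$ between different groups do not increase in total, because the minimum is subadditive in each argument. The terms within a group vanish, and they sum to at least the group's mass less its largest entry. Summed over $o$, the decrease is at least $\rho(b,a)-p$.

Second, add the slipped mass. At most $k$ coordinates are involved, so the total increase is at most $(k-1)p$. Therefore

$$\rho(b,a)\le\Phi(b)-\sum_o\Pr(o\mid b,a)\Phi(\tau(b,a,o))+kp.$$

Sum this along a run with weights $\gamma^t$. As $\Phi\ge0$, the terms in $\Phi$ total at most $\Phi(b_0)\le k$. ∎

**Lemma 2.** *If $\Lambda^{\pi'}\le\Lambda$, then $J^{\pi'}(b_0)\le\bar V$ after every update.*

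*Proof.* Sum the residuals of $V_w$ along a run of $\pi'$ with weights $\gamma^t$. The terms in $V_w$ telescope, which gives

$$E\sum_t\gamma^t\big[\tilde R(s_t,a_t)-\lambda\rho(b_t,a_t)\big]\le U(w).$$

By the reward scale and Lemma 1, the left side is at least $J^{\pi'}(b_0)-2\delta-\lambda k(1+\Lambda)$. Also $\lambda k(1+\Lambda)\le\delta$. Hence $J^{\pi'}(b_0)\le U(w_i)+3\delta\le U_i(w_i)+4\delta$ for every $i$. ∎

### 4.2 SMOOTHING

For a measurable $f:\mathcal S\times\mathbb R^{\mathcal S}\to\mathbb R$, define

$$Kf(b)=\sum_s\bar b(s)\,Ef\big(s,m(b)+\sigma e_s+Z\big)=\sum_s\int e^{\sigma z_s-\sigma^2/2}\,\varphi(z-m(b))\,f(s,z)\,dz.\tag{1}$$

The two forms agree because $e^{\sigma m(b)_s}=\bar b(s)$. In the second form, $b$ enters only through the factor $\varphi(z-m(b))$, which does not depend on $s$.

**Lemma 3.** *If $|f|\le2$, then some $w\in\Omega$ satisfies $|V_w-Kf|\le\eta$ on $\mathcal B$.*

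*Proof.* Fix a cell. In it, $\bar b(s)=\beta(1+\sigma y_s)$ for each live state, with $\beta$ the left end of its interval, and $\bar b(s)=\zeta$ for the others. The integral in (1) is entire as a function of $m$. So $Kf$ extends holomorphically to a neighborhood of the polydisc $|y_s|\le1$.

On this polydisc, at most $k$ coordinates of $m$ have an imaginary part. Each such part has modulus at most $\arcsin(\sigma)/\sigma\le\sqrt2$. It follows that

$$|\varphi(z-m)|\le e^k\varphi(z-\operatorname{Re}m),\qquad |Kf|\le2e^k\sum_s|\bar b(s)|\le2e^k(1+\sigma+\eta)\le B.$$

By Cauchy's estimate, every Taylor coefficient at $y=0$ lies in $[-B,B]$.

Now take a point $y$ of the cell and apply the same estimate to $t\mapsto Kf(2ty)$ on the unit disc. The terms of total degree $n$ contribute at most $B2^{-n}$ at $y$. Truncating after degree $D$ therefore leaves an error of at most $B2^{-D}\le\eta$. ∎

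### 4.3 THE LOWER BOUND

The next lemma compares one step of the policy with an exact belief update. The discrepancy is of order $\sigma^2$ per unit of defect, plus a variance term that Lemma 5 will absorb.

**Lemma 4.** *Let $|f|\le2$, $b\in\mathcal B$ and $a\in\mathcal A$. Draw $s\sim b$ and put $z=m(b)+\sigma e_s+Z$. Run steps 2–4 of alg. 2 with the pair $(b,a)$ and $x=z-m(b)$. Let $f'$ be the value of $f$ at the new state and new memory. Then*

$$Ef'+\frac\delta4E\operatorname{Var}(f'\mid s,z)\ \ge\ \sum_o\Pr(o\mid b,a)\,Kf(\tau(b,a,o))-\lambda\rho(b,a)-2\eta .$$

*Proof.* Fix $o$, and write

$$f_u(x)=f\big(u,m(\tau(b,a,o))+x\big),\qquad \mathcal V_o=E\big[\mathbf 1_o\operatorname{Var}(f'\mid s,z,o)\big].$$

The law of total variance gives $\sum_o\mathcal V_o\le E\operatorname{Var}(f'\mid s,z)$. Replacing the weights $\bar\tau$ by $\tau$ in (1) changes $Kf$ by at most $2\eta$. So it suffices to prove

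$$G:=\sum_uF(u)\,Ef_u(Z+\sigma e_u)-E[\mathbf 1_of']\ \le\ \frac\delta4\mathcal V_o+\lambda\rho_o.\tag{2}$$

*An expression for $G$.* Given $s$ and $o$, the vector $x'$ is independent of the new state. Call its law $P_s$. If $s=d(u)$, then $P_s$ is the law of $Z+\sigma e_u$ with probability $1-q_u$ and the law of $Z$ otherwise. If $s$ is not a donor, $P_s$ is the law of $Z$.

Put $\Delta_uY=EY(Z+\sigma e_u)-EY(Z)$. Terms that mention a missing donor are read as zero. Then

$$\begin{aligned}G&=\sum_uF(u)\Delta_uf_u-\sum_{u,v}(1-q_u)F(d(u),v)\Delta_uf_v\\&=\sum_uc_u\Delta_uf_u+\sum_u\sum_{v\ne u}(1-q_u)F(d(u),v)\Delta_u(f_u-f_v),\end{aligned}$$

where $c_u=q_uF(u)+(1-q_u)(\mathrm{in}(u)-\mathrm{out}(u))$. The definition of $q_u$ gives $|c_u|\le2q_uF(u)$ and $\sum_uq_uF(u)\le2\rho_o$.

We have $\Delta_uY=E[Y(Z)(e^{\sigma Z_u-\sigma^2/2}-1)]$. The second factor has mean zero and variance $e^{\sigma^2}-1\le2\sigma^2$. Hence

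$$(\Delta_uY)^2\le2\sigma^2\,E\operatorname{Var}_uY(Z)\le2\sigma^2\,EY(Z)^2,\tag{3}$$

where $\operatorname{Var}_u$ is the variance over a standard normal coordinate $u$ with the other coordinates fixed. By Cauchy–Schwarz,

$$G\le4\sigma\sqrt{\rho_oX_1}+\sqrt2\,\sigma\sqrt{\rho_oX_2},$$

where

$$X_1=\sum_uq_uF(u)\,E\operatorname{Var}_uf_u(Z),\qquad X_2=\sum_u\sum_{v\ne u}F(d(u),v)\,E(f_u-f_v)^2(Z).$$

*Bounding $X_1$ and $X_2$.* Conditioning on more variables can only lower an expected variance. Condition on the new state $u$, on which coordinates were refreshed, and on all coordinates of $x'$ except $u$. This gives

$$\mathcal V_o\ge\sum_{s,u}F(s,u)\,q_u\,E_{P_s}\operatorname{Var}_uf_u .$$

Alternatively, condition on $x'$. Given $s=d(u)$ and $o$, the new state is $u$ with probability at least $1/k$, because $u$ is the likeliest of at most $k$ successors. A variable that takes values $f_v$ with probabilities $p_v$ has variance at least $p_u\sum_vp_v(f_u-f_v)^2$. Therefore

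$$\mathcal V_o\ge\frac1k\sum_u\sum_{v\ne u}F(d(u),v)\,E_{P_{d(u)}}(f_u-f_v)^2 .$$

It remains to pass from $P_s$ to the law of $Z$. If $0\le Y\le y$, then (3) gives

$$EY(Z)-E_{P_s}Y\le\sqrt{2\sigma^2y\,EY(Z)}\le\tfrac12EY(Z)+y\sigma^2,$$

so $EY(Z)\le2E_{P_s}Y+2y\sigma^2$. Apply this with $y=4$ for $X_1$ and $y=16$ for $X_2$. Both quantities are then at most $X=2k\mathcal V_o+32\sigma^2\rho_o$. Finally,

$$G\le6\sigma\sqrt{\rho_oX}\le\frac{\delta X}{8k}+\frac{72k\sigma^2\rho_o}{\delta}\le\frac\delta4\mathcal V_o+\lambda\rho_o,$$

which is (2). ∎

**Lemma 5.** *For any probability vector $\mu$ on the stored pairs, the policy $\pi=\text{control}(\mu)$ satisfies*

$$J^\pi(b_0)\ge\min_{w\in\Omega}\sum_j\mu_jU_j(w)-\delta.$$

*Proof.* Let $\alpha(s,z)\in[-1,1]$ be the return of $\pi$ from true state $s$ and memory $z$. Let $\alpha'$ denote $\alpha$ evaluated one step later. Write $E_j$ and $\operatorname{Var}_j$ for moments conditional on $s$, $z$ and the index $j$ drawn in step 1. Then

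$$\alpha(s,z)=\sum_j\Pr(j\mid z)\big[R(s,a^j)+\gamma E_j\alpha'\big],$$

and each bracket lies in $[-1,1]$.

Put $\psi(t)=t-\delta t^2$ and $f=\psi(\alpha)$, so that $|f|\le2$ and $f\le\alpha$. On $[-1,1]$ the function $\psi$ is concave, $\psi(0)=0$ and $|\psi'-1|\le2\delta$. Thus

$$\psi(R+\gamma E_j\alpha')\ge\tilde R+\gamma\psi(E_j\alpha')=\tilde R+\gamma E_jf'+\gamma\delta\operatorname{Var}_j\alpha'.$$

Since $\psi$ is 2-Lipschitz, $\operatorname{Var}_jf'\le4\operatorname{Var}_j\alpha'$. Jensen's inequality now gives

$$f(s,z)\ge\sum_j\Pr(j\mid z)f^j(s,z),\qquad f^j=\tilde R(s,a^j)+\gamma\Big(E_jf'+\frac\delta4\operatorname{Var}_jf'\Big).$$

Multiply by $e^{\sigma z_s-\sigma^2/2}\sum_i\mu_i\varphi(z-m(b^i))$, sum over $s$ and integrate over $z$. The sum over $i$ cancels the normalizer of $\Pr(j\mid z)$, so (1) yields

$$\sum_j\mu_jKf(b^j)\ge\sum_j\mu_jKf^j(b^j).$$

As $|f^j|\le5$, replacing the weights $\bar b^j$ by $b^j$ on the right costs at most $5\eta$. Lemma 4 then gives

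$$\sum_j\mu_j\operatorname{res}_{Kf}(b^j,a^j)\le7\eta.$$

Take $w$ from Lemma 3. Replacing $Kf$ by $V_w$ changes each residual by at most $2\eta$, so

$$\sum_j\mu_jU_j(w)\le Kf(b_0)+\eta+9h\eta.$$

For the start of the run, (3) shows that a shift by $\sigma e_s$ changes the mean of $f$ by at most $3\sigma$. Hence

$$Kf(b_0)\le\sum_sb_0(s)\,Ef(s,m(b_0)+Z)+3\sigma+2\eta\le J^\pi(b_0)+3\sigma+2\eta.$$

The errors total at most $3\sigma+12h\eta=9\sigma\le\delta$. ∎

Lemmas 2 and 5, with the test in step 4, prove the regret statement of Theorem 1.

### 4.4 CONVERGENCE

**Lemma 6.** *SRS stops within $u_{\max}$ updates.*

*Proof.* Every monomial takes values in $[0,1]$ on its cell. So each coefficient of $w$ in $U_j$ has modulus at most $3h$, and $U_j$ varies by at most $6hNB$ over $\Omega$.

Suppose the cutting-plane method has made all of its $O(N\log(NB/r))$ proposals. Let $w^*$ minimize $\max_jU_j$ over $\Omega$, and shrink $\Omega$ toward $w^*$ by the factor $r/B$. The shrunken box contains a ball of radius $r$, and on it every $U_j$ is at most $\underline V+2\delta$. Some point $w$ of this box violates one of the halfspaces from step 5. For that halfspace,

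$$U_j(w_j)<U_j(w)\le\underline V+2\delta.$$

Hence $\bar V\le\underline V+6\delta$, and the test in step 4 has succeeded.

It remains to bound $N$. There are $n=O(\ell/\sigma)$ intervals. A belief on a given member of $\mathcal C$ has some coordinate of size at least $1/k$. The intervals of the other coordinates confine this one to a range of length at most $\sigma$. An interval that contains a point of size at least $1/k$ has length at least $\sigma/(4k)$. So there are at most $|\mathcal C|\,k(4k+2)\,n^{k-1}$ cells.

Each cell has at most $\binom{D+k}{k}=O(\ell)^k$ monomials, because $D=O(k+\ell)$. Thus

$$N\le|\mathcal C|\,O(k)^k\,\ell^{2k-1}\big(\sqrt{1+\Lambda}/\epsilon\big)^{k-1}.$$

Since $|\mathcal C|\le(|\mathcal S|+1)^k$, we have $\log(NB/r)=O(k\ell)$, and the bound follows. ∎

**Lemma 7.** *SRS can be implemented in $(L(1+\Lambda)/\epsilon)^{O(k)}$ bit operations.*

*Proof.* For this bound we take the proposals from the finite-precision ellipsoid method [Grötschel et al., 1988]. It has the property stated in Section 3.4, with the number of proposals and their bit length polynomial in $N$ and $\log(B/r)$. Steps 3 and 4 are linear programs, so only step 2 needs an argument.

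Fix an action and a member of $\mathcal C$. Cut its simplex by all hyperplanes of the forms

$$b(s)=0,\quad b(s)=\beta_i,\quad \|M_{ao}b\|_1=0,\quad (M_{ao}b)(u)=\beta_i\|M_{ao}b\|_1,\quad F(s,u)=F(s',u).$$

This produces $(|\mathcal O|kn)^{O(k)}$ relatively open rational polyhedra. On each one, the cells of $b$ and of its successors are constant, and so are the donors. The residual is therefore a rational function of degree $O(|\mathcal O|D)$ with positive denominator.

For $p$ strict polynomial inequalities of degree at most $p'\ge2$ in $k$ variables, one can decide solvability and find a rational solution in time $(pp')^{O(k)}$ times a polynomial in the bit length [Basu et al., 1996]. Work in the affine hull of each polyhedron and use binary search on the residual. This finds a rational belief within $\delta/h$ of the supremum. Since $\log h=O(L)$, all counts and bit lengths are $(L(1+\Lambda)/\epsilon)^{O(k)}$. ∎

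This completes the proof of Theorem 1.

## 5 THE *FAINTTIGER* PROBLEM

The following problem separates SRS from vector set methods. A hidden sign is $+$ or $-$ with equal probability and never changes. Listening reports it correctly with probability $(1+\nu)/2$, where $1/\nu\ge2$ is an integer. Guessing ends the task and pays 1 if the guess is right. Let $h=120/\nu^2$.

There are no slips and $k=2$. At $\epsilon=1/5$, SRS therefore makes $O(\log^4h)$ updates. The next statement is in essence the finite-memory bound of [Hellman and Cover, 1970].

**Proposition 1.** *A finite-state controller with regret at most $1/5$ has $\Omega(\sqrt h)$ nodes, even if it is randomized. Hence $\text{HSVI}(1/5)$ makes $\Omega(\sqrt h)$ updates under any exploration heuristic.*

*Proof.* Listening $6/\nu^2$ times and following the majority is correct with probability at least $1-e^{-3}$. The delay costs a factor of at least $0.95$, so the optimal value exceeds $0.9$.

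Treat discounting as random termination. Given the sign, a controller with $n$ nodes is an absorbing Markov chain. Each absorption probability is a ratio of two sums over spanning forests, and each term is a product of $n$ transition probabilities [Freidlin and Wentzell, 1984, Ch. 6].

Flipping the sign changes each transition probability by a factor of at most $\kappa=(1+\nu)/(1-\nu)$. It therefore changes the probability of each guess by a factor of at most $\kappa^{2n}$. So the controller's value $v$ satisfies $v\le\kappa^{2n}(1-v)$, and $v\ge0.7$ forces $n=\Omega(1/\nu)$.

After $u$ updates, HSVI's lower bound at $b_0$ is at most the value of a controller with $u+1$ nodes: one for the initial blind policy and one for each backup. ∎

## 6 UNDISCOUNTED RESULTS

Theorem 1 allows an exponentially long horizon at polynomial cost. For posterior-deterministic POMDPs this is enough to remove the discount. The algorithm of [Fijalkow et al., 2026] for the following problem takes triply exponential time.

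**Theorem 2.** *Consider a posterior-deterministic POMDP whose initial belief has $k$ nonzero entries. The optimal probability of reaching a target set can be approximated within $\epsilon$, and an $\epsilon$-optimal policy found, in time $(|\mathcal S|^kL/\epsilon)^{O(k)}$. This is singly exponential in general and fully polynomial for fixed $k$.*

*Proof.* Make the target absorbing, and let $R(s,a)$ be the probability of entering it from a non-target state $s$. Initial mass on the target adds a constant. Write $V_\gamma$ for the optimal value at discount $\gamma\le1$.

Supports never grow, so we may take $\mathcal C$ to be all sets of $k$ states, with $\Lambda=0$. We show that $V_\gamma\ge V_1-3\epsilon$ for an explicit $h$ with $\log h=O(|\mathcal S|^kL+\log(1/\epsilon))$. Theorem 1 and a rescaling of $\epsilon$ then finish the proof.

Let $Q=2^{O(L)}$ be a common denominator of the matrices $M_{ao}$, and put $\theta=\epsilon/k$. In the *trimmed process*, entries of the belief below $\theta$ are deleted at the start and after every step. The process ends with probability equal to the deleted mass, and otherwise continues from the renormalized belief.

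Rewards are nonnegative, so any policy earns at least as much in the POMDP as in the trimmed process. Fewer than $k$ entries are deleted along any history, so trimming costs at most $\epsilon$.

Call a step of the trimmed process *active* in any of three cases.

- Its expected reward is positive. The reward is then at least $\theta/Q$.
- Its defect is positive. Then, with probability at least $\theta/Q$, two states merge and the support shrinks.
- Two states in the support have different observation laws. By Pinsker's inequality, the observation then carries at least $\theta/(2Q^2)$ nats about the state. The expected entropy of the belief falls by at least this much, and no step or trim raises it.

Every policy therefore takes at most $4kQ^2/\theta$ active steps in expectation. Allowing only $j_0=\lceil4kQ^2/(\theta\epsilon)\rceil$ of them costs at most a further $\epsilon$.

An inactive step only moves the entries of the belief to other states. Between active steps, the agent thus faces a finite MDP with at most $n=|\mathcal S|^k$ states and nonzero transition probabilities at least $1/Q$. It leaves this MDP by taking an active step or by quitting, and collects a nonnegative continuation value when it does.

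Such an MDP has an optimal deterministic stationary policy that leaves almost surely. The expected time to leave under that policy is at most $nQ^n$. Backward induction on the number of active steps remaining gives a policy of value at least $V_1-2\epsilon$ and expected duration at most $j_0nQ^n$. With $h=\lceil j_0nQ^n/\epsilon\rceil$, discounting costs this policy at most $\epsilon$. ∎

## 7 RELATED WORK

Figure 1 compares worst-case guarantees at fixed accuracy.

| Approach | Bounds hold with certainty | Growth in $h$ | Exponential in $k$ |
|---|---|---|---|
| HSVI | Y | exponential | - |
| Sampling planners | - | exponential | - |
| Grids and coverings | Y | $h^{k-1}$ or more | Y |
| SRS, any POMDP | Y | $h^{(k-1)/2}\operatorname{polylog}h$ | Y |
| SRS, bounded $\Lambda$ | Y | $\operatorname{polylog}h$ | Y |

Figure 1: Guarantees of related approaches.

The closest work on removing the horizon is [Fijalkow et al., 2026], which introduced posterior-deterministic POMDPs and proved that their reachability values can be approximated. Our proof of Theorem 2 resembles theirs in discarding small masses and treating uninformative stretches separately. It replaces their tree unfolding by Theorem 1. The special case of a fixed hidden parameter was studied in [Raskin and Sankur, 2014, Chatterjee et al., 2025]. Goal-HSVI [Horák et al., 2018] removes the discount by assuming positive step costs, and [Asadi et al., 2026] treats revealing POMDPs. Some restriction is needed, since the general undiscounted problem is undecidable [Madani et al., 2003].

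A second group of results gives general bounds for discounted problems. Covering bounds [Hsu et al., 2007, Zhang et al., 2014] can be much smaller than their worst case when few beliefs are reachable. Sampling planners [Kearns et al., 2002, Beck et al., 2025] avoid the dimension but not the horizon. For Lipschitz control problems accessed through a simulator, [Belomestny, 2026] shows that a power of the horizon growing with the dimension is unavoidable. SRS escapes this by using the explicit form of Bayes' rule.

Our tools have several sources:

- Restricting the Bellman inequalities to a linear space of functions is approximate linear programming [de Farias and Van Roy, 2003]. Its polynomial form is a moment relaxation [Lasserre et al., 2008].
- Perturbing and then smoothing a value function is the idea behind Krylov's shaking of coefficients [Krylov, 2000].
- Step 1 of alg. 2 follows the construction of linked Markov chains in [Diaconis and Fill, 1990].
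- Lemma 3 is in the spirit of local moment matching [Han et al., 2018].
- On beliefs, $\Phi+1$ is the guessing entropy of [Massey, 1994].
- Reading a certificate from the cuts is as in [Nemirovski et al., 2010].

To our knowledge, the slip parameter, the policy of alg. 2 and the two theorems are new.

## 8 CONCLUSION

SRS gives the same kind of certificate as HSVI. In its update bound, the square root of the expected number of hidden slips replaces the horizon, which remains only inside a logarithm. This yields a fully polynomial scheme for problems with few hidden states and few slips, and a singly exponential algorithm for posterior-deterministic reachability.

Two questions remain open here. One is whether, for fixed $k$ and $\epsilon$, the dependence on $\Lambda$ can also be made polylogarithmic. The other is whether forward trials like HSVI's can replace the global search in step 2, which would bring the method closer to practical use.
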